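# Convergent expansion of the effective action around quantum spins with non-summable interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the expansion of the effective action around independent quantum spins converges if the matrix of pair couplings, in units of the temperature, is small in operator norm. The spins need not commute, and no summability, geometry, symmetry or randomness of the couplings is assumed. The radius of convergence is bounded below independently of the number of spins, in terms of the local dimension, the number of coupled operators per site, and a lower bound on the one-site susceptibility. A companion expansion at fixed mean field needs no such lower bound. For weak real couplings and arbitrary local fields, it yields a size-independent bound on the susceptibility and a deterministic classical algorithm for the free energy with quasi-polynomially many operations. The results apply to quantum Heisenberg spin glasses and dipolar magnets above a size-independent temperature. The ordinary expansion of the free energy at fixed external field has no such radius of convergence.

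## 1 Introduction

The effective action $\Gamma$, the Legendre transform of the free energy, turns the search for equilibrium magnetizations into a variational problem. Its expansion in the interaction gives mean-field theory at first order and the Onsager correction at second order, for classical [2, 3] and for quantum spins [4, 5]. Kühn and Helias [1] derived Feynman rules for this expansion around an arbitrary solvable theory. They proposed atomic limits and weakly coupled clusters as applications. Such rules define every order, but do not say whether the series can be summed.

Rigorous high-temperature expansions for quantum spins with prescribed couplings require that the absolute strengths of all interactions at a site have a small sum [6–9]. In a mean-field spin glass this sum grows like $\sqrt N$, and in a dipolar crystal it grows logarithmically. For random couplings, averaging over the disorder gives results on typical samples [10–12].

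For classical spins, the operator norm of the coupling matrix is known to control functional inequalities [13, 14]. With additional restrictions on the couplings, it also controls the free energy [15, 16]. The classical dipole gas has been treated by renormalization [17]. These methods use a positive measure or spatial structure. We know of no result that controls the expansion for non-commuting spins under an operator norm condition alone.

The diagrams suggest that such a result should hold for $\Gamma$. A graph that cannot be disconnected by cutting one line is bounded by $N$ times a product of operator norms [18], whereas tree graphs are not. There are two obstacles. The number of irreducible graphs grows factorially. Moreover, time-ordered correlators of a quantum spin are discontinuous, and are in general not the moments of a positive measure.

We overcome both. A dyadic decomposition of imaginary time, as used for rough paths [19], maps the quantum system to a theory with commuting variables and cubic vertices. We control that theory by a recursion that exchanges sites between two replicas. This recursion is a complex version of the nonlinear block dynamics of Caputo and Sinclair [20].

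Sections 2.1 and 2.2 state the results. Section 2.3 collects three estimates on polydiscs, which Section 2.4 applies to the cubic theory. Sections 2.5 and 2.6 transfer the bounds to quantum spins, and Section 2.7 proves the theorems. Sections 2.8 and 2.9 give examples. Auxiliary proofs are in the appendix.

## 2 Results

### 2.1 Definition of the model

Each of $N\ge2$ sites carries a Hilbert space $\mathbb C^D$, a Hermitian operator $B_j$, and Hermitian operators $X_j^1,\dots,X_j^n$ of norm at most one. A site may be a cluster of fixed size. The solvable theory is $B=\sum_jB_j$, and the norms of the $B_j$ are unrestricted.

The coupling $J$ is a symmetric $Nn\times Nn$ matrix whose blocks $J_{jj}$ vanish. The inverse temperature is absorbed in $B$ and $J$. We set

$$
Z(h;J)=\operatorname{Tr}e^{B+\frac12X^TJX+h^TX},\qquad W=\ln Z,\qquad \Gamma(m;J)=\sup_h\,\big(h^Tm-W(h;J)\big),
$$

where the supremum refers to real arguments. The susceptibility is $\chi=\nabla_h^2W$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $\|\cdot\|$ for the operator norm.

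### 2.2 Convergence of the expansion

The first result holds the total mean field $b=h+Jm$ fixed.

**Theorem 1.** There are $c,C>0$, depending only on $n$ and $D$, with the following property. On the complex domain $|b|_\infty<c$, $\|J\|<c$ there are holomorphic functions $m(b,J)$ and $\Phi(b,J)$, real for real arguments, such that at $h=b-Jm$

$$
Z(h;J)=e^{\Phi-\frac12m^TJm}\neq0,\qquad \nabla_hW=m,\qquad\|\chi\|\le C .
$$

Their homogeneous parts of degree $k$ in $J$ satisfy $m_1=0$, $\Phi_1=0$, and

$$
|m_k|_\infty\le(\|J\|/c)^k,\qquad|\Phi_k|\le CN(\|J\|/c)^k\qquad(k\ge2).
$$

**Theorem 2.** Let $m^0$ and $\chi^0$ be the mean and the susceptibility at $h=0$, $J=0$, and assume $\chi^0\ge\gamma>0$. There are $c',C'>0$, depending only on $n$ and $D$, such that $\Gamma$ extends holomorphically to $|m-m^0|_\infty<c'\gamma^2$, $\|J\|<c'\gamma$. On this domain

$$
\Gamma(m;J)=\Gamma(m;0)-\tfrac12m^TJm+\sum_{k\ge2}\Gamma_k(m;J),\qquad|\Gamma_k|\le C'N\Big(\frac{\|J\|}{c'\gamma}\Big)^k .
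$$

Here $\Gamma_k$ is the complete $k$-th order of perturbation theory. Since $B$ is arbitrary, $m^0$ can be any mean that a Gibbs state of the solvable form attains. For spins $\frac12$, with $X_j$ the Pauli matrices, one may take $\gamma=1-\max_j|m^0_j|^2$.

**Theorem 3.** Let $J$ be real with $\|J\|\le c/2$, and let the Hermitian $B_j$ be arbitrary.

(i) For all real $h$ we have $0\le\chi\le C$. Consequently, the Gibbs state $\rho$ and every state $\rho'$ satisfy

$$
\operatorname{Tr}\rho'(\ln\rho'-\ln\rho)\ge\frac{|\langle X\rangle_{\rho'}-\langle X\rangle_\rho|^2}{2C}.
$$

(ii) For fixed $n,D$ and $0<\varepsilon<1$, a deterministic algorithm computes $W$ and all $\langle X_j^a\rangle$ to additive error $\varepsilon$ in $N^{O(\log(N/\varepsilon))}$ operations. An operation is exact arithmetic, a logarithm, or the exponential of a matrix of dimension $(N/\varepsilon)^{O(1)}$.

### 2.3 Gaussian and Ising averages on polydiscs

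Let $\|A\|_R$ be the maximum of $|A|$ on the polydisc of radius $R$. A polynomial is *multilinear* if it has degree at most one in each variable. A linear functional $L$ with $L1=1$ is a *contraction at radius $R$* if $|LA|\le\|A\|_R$. Contractions in separate variables can be applied one after another.

For a complex symmetric $G$, let $E_G$ be the formal Gaussian average, defined on polynomials by Wick's rule. Thus $E_G\prod_{i\in S}y_i=\operatorname{haf}G_S$, the hafnian of the principal submatrix. The following lemmas are proved in Sections 4.1 and 4.2.

**Lemma 1.** Let $L$ act termwise on Taylor series, with $L1=1$. Suppose that $|LA_k|\le c_k\|A_k\|_R$ for homogeneous $A_k$ of degree $k$, and that $\sum_{k\ge1}c_k\le\frac12$. Then $L$ is a contraction at radius $R$. The same holds within the multilinear polynomials.

**Lemma 2.** For multilinear $A$ in any number of variables,

$$
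|E_GA|\le\|A\|_{C_0\sqrt{\|G\|}},\qquad C_0=576 .
$$

Thus a Gaussian field behaves like a bounded one, provided each component is used only once. This is an inequality of Grothendieck type; see [21] for other multilinear versions.

**Lemma 3.** Let $Q$ be complex symmetric with zero diagonal and $\|Q\|\le1/20$. Then $\sum_\sigma e^{\sigma^TQ\sigma/2}\ne0$, where $\sigma_\alpha=\pm1$. There is a contraction $\Lambda_Q$ at radius $10$, holomorphic in $Q$ and acting on functions of a diagonal matrix $s$, such that the normalized Ising average of every multilinear $A$ is

$$
\langle A\rangle_Q=\Lambda_QE_{G(s)}A,\qquad G(s)=sQ(1-sQ)^{-1}s,\qquad\|G(s)\|\le200\|Q\| .
$$

### 2.4 Recursion for a cubic theory

Consider finitely many nodes $\alpha$, each with one or three legs $\ell$, and put $f_\alpha(y)=1+\prod_{\ell\in\alpha}y_\ell$. Let $K$ be a complex symmetric matrix indexed by legs that vanishes within each node. Define $\mathcal Z=E_K\prod_\alpha f_\alpha$. If $\mathcal Z\ne0$, define a functional $\mu$ on polynomials in variables $x_\ell$ by

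$$
\mathcal Z\,\mu(e^{\zeta^Tx})=E_K\prod_\alpha f_\alpha(y+\zeta).\tag{1}
$$

Equivalently, $\mu(A)=\mu_0(Ae^{x^TKx/2})/\mathcal Z$, where $\mu_0(e^{y^Tx})=\prod_\alpha f_\alpha(y)$.

Both functionals vanish on multiples of any $x_\ell^2$, so they also act on holomorphic germs at zero. For a nonempty set $U$ of legs of a single node, put

$$
x^U=\prod_{\ell\in U}x_\ell,\qquad\nu_U=\mu(x^U),\qquad\xi_U=x^U-\nu_U .
$$

**Proposition 1.** There are absolute constants $\varepsilon_0>0$ and $C_k$ with the following property. Let $\Omega$ be the connected component of $K=0$ in the open set where $\|K\|<\varepsilon_0$, $\mathcal Z\neq0$, and all $|\nu_U|<2$. For $K\in\Omega$ and all vectors $p_i$,

$$
\Big|\mu\Big(\prod_{i=1}^kp_i^T\xi\Big)\Big|\le C_k\prod_{i=1}^k|p_i| .\tag{2}
$$

*Proof.* **Step 1: exchange of replicas.** Take two replicas $x,x'$, and write

$$
\bar\xi=\tfrac12(\xi+\xi'),\qquad d=\tfrac12(\xi-\xi').
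$$

Exchange the replicas at the nodes where $\sigma_\alpha=-1$. This turns $\xi$ into $\bar\xi+d\sigma$, where $(d\sigma)_U=d_U\sigma_\alpha$ for $U\subseteq\alpha$. The exponent $\frac12x^TKx+\frac12x'^TKx'$ becomes a term independent of $\sigma$ plus $\frac12\sigma^TQ\sigma$, with

$$
Q_{\alpha\beta}=2\sum_{\ell\in\alpha,\ \ell'\in\beta}d_{\{\ell\}}K_{\ell\ell'}d_{\{\ell'\}} .
$$

The functional $\mu_0\otimes\mu_0$ is invariant under every such exchange. Averaging over $\sigma$ therefore gives

$$
\mu(A(\xi))=(\mu\otimes\mu)\,\langle A(\bar\xi+d\sigma)\rangle_Q .\tag{3}
$$

Let $S$ run over collections of sets $U$ from distinct nodes. The products $\xi^S$ form a basis modulo the squares $x_\ell^2$. For fixed $\nu=\nu(K)$, equation (3) is thus a fixed point equation

$$
M=F_K(M)
$$

for the moments $M_S=\mu(\xi^S)$, $|S|\ge2$. The moments with $|S|=1$ are zero, and the right side of (3) preserves this. The map $F_K$ is polynomial in $M$ and holomorphic in $K\in\Omega$.

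**Step 2: a lift of the map.** Introduce variables $z_U$. Let $[z_\alpha]$ be the functional on polynomials in $x_\alpha$ that annihilates multiples of squares and maps $1\mapsto1$, $\xi_U\mapsto z_U$. Put $\theta_\alpha=[z_\alpha]\otimes[z'_\alpha]$ and $\bar z=(z+z')/2$.

Let $g,\bar g$ be formal Gaussians whose only nonzero covariances are $Eg_U\bar g_U=1$. For functions $\psi(x_\alpha,x'_\alpha)$ define

$$
\pi_\alpha(\psi)=\theta_\alpha(\psi)+\sum_{U\subseteq\alpha}\bar g_U\,\theta_\alpha\big((\bar\xi_U-\bar z_U)(\psi-\psi(0))\big).\tag{4}
$$

Then $\pi_\alpha(1)=1$. Since $\theta_\alpha(\bar\xi_U)=\bar z_U$, we have

$$
E_{g,\bar g}\,\pi_\alpha\Big(\psi_0+\sum_U(\bar z_U+g_U)\psi_U\Big)=\theta_\alpha\Big(\psi_0+\sum_U\bar\xi_U\psi_U\Big).\tag{5}
$$

Given a normalized functional $\mathcal E$ on polynomials in $z$, define another one by

$$
\mathcal E'A=(\mathcal E\otimes\mathcal E)\;E_{g,\bar g}\Big(\bigotimes_\alpha\pi_\alpha\Big)\Lambda_Q\,E_{G(s)}\,A(\bar z+g+d\sigma).\tag{6}
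$$

Here $E_{G(s)}$ acts on $\sigma$, and the $\pi_\alpha$ act on the dependence of $d$ and $Q$ on $(x,x')$. Suppose that $\mathcal E$ has mean zero and moments $\mathcal Ez^S=M_S$. By Lemma 3 and (5), $\mathcal E'$ has mean zero and moments $F_K(M)_S$.

**Step 3: an invariant bound.** Say that $\mathcal E$ has *width $r$* if

$$
|\mathcal E^{\otimes k}A(Vz)|\le\|A\|_r
$$

for every $k$, every linear map $V$ with $\|V\|\le1$ acting on the $k$ copies of $z$, and every multilinear $A$. We show that width $r=4(C_0+1)$ passes from $\mathcal E$ to $\mathcal E'$.

Regard $z,z',\bar z,\bar g$ in (4) as independent variables. Then $\pi_\alpha$ is multilinear in them, and still $\pi_\alpha(1)=1$. Restrict them to $|z|_\infty,|z'|_\infty,|\bar z|_\infty\le4r$ and $|\bar g|_\infty\le C_0$. Now $\pi_\alpha$ is nonzero on boundedly many monomials, with bounded values. By Lemma 1 it is a contraction at some absolute radius $R\ge1$.

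On that polydisc $\|Q\|\le6R^2\|K\|$, and the map $\sigma\mapsto d\sigma$ has norm at most $\sqrt7R^3$. Choose $\varepsilon_0$ so small that Lemma 3 applies and the covariance of $d\sigma$ has norm at most $C_0^{-2}$.

Apply (6) to $k$ copies and to $A(V\,\cdot)$. Regard $\eta=V\bar z$ as a further independent variable, and work from right to left.

- By Lemma 2, averaging over $Vd\sigma$ increases the radius needed for $\eta$ by at most $1$.
- The functionals $\Lambda_Q$ and $\pi_\alpha$ are contractions.
- The result is multilinear in $(Vg,\bar g)$, whose covariance has norm at most one. By Lemma 2 this average increases the radius for $\eta$ by $C_0$, and uses only $|\bar g|_\infty\le C_0$.

We are left with a multilinear polynomial in $(\eta,z,z',\bar z)$. For $|\eta|_\infty\le3r/4$ and the other variables bounded by $4r$, its modulus is at most

$$
\|A\|_{3r/4+C_0+1}=\|A\|_r .
$$

The linear map $(z,z')\mapsto(V\bar z,\ z/5,\ z'/5,\ \bar z/5)$ has squared norm at most $\frac12+\frac1{25}+\frac1{50}<\frac9{16}$. The width of $\mathcal E$, used with $2k$ copies, now proves the claim. The gain comes from averaging two replicas.

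**Step 4: the limit.** Start from evaluation at $z=0$. All iterates have width $r$, so the holomorphic functions $F_K^i(0)$ are uniformly bounded on $\Omega$.

At $K=0$ we have

$$
F_0(M)_S=2^{-|S|}\sum_{S'\subseteq S}M_{S'}M_{S\setminus S'},\qquad M_\emptyset=1 .
$$

Its derivative at $M=0$ is diagonal, with entries $2^{1-|S|}\le\frac12$. For $K$ in a neighbourhood of zero, which may depend on the number of nodes, $F_K$ is therefore a contraction of a small ball. The iterates converge there to the true moments. By Vitali's theorem they converge to the true moments throughout $\Omega$.

If the $p_i$ are supported on disjoint sets of nodes, take the rows of $V$ to be $p_i/|p_i|$. This gives (2) with $C_k=r^k$.

For general $p_i$, group the factors into blocks according to the node on which they act. Modulo squares, a block at node $\alpha$ equals $c_\alpha+q_\alpha^T\xi_\alpha$. Its coefficients are bounded by a constant times $\prod_{i\in\text{block}}|p_{i,\alpha}|$, and $c_\alpha=0$ for a block with one factor.

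Different blocks must occupy different nodes. To enforce this for $j$ blocks, assign each node uniformly at random to one block, multiply by $j^j$, and average. For each assignment, every block sums to $c+q^T\xi$, with disjoint supports for the vectors $q$. By Cauchy–Schwarz, $|c|$ and $|q|$ are at most a constant times $\prod_{i\in\text{block}}|p_i|$. The previous case applies. ∎

### 2.5 Time ordering as a cubic theory

From now on, $C$ denotes constants that depend only on $n$ and $D$. We subtract the mean from the interaction and study

$$
\hat Z(b,m,J)=\operatorname{Tr}e^{B+b^TX+\frac12(X-m)^TJ(X-m)} .
$$

Let $\langle\cdot\rangle$ be the corresponding normalized trace. Let $m^0(b)=\langle X\rangle$ at $J=0$. We assume $|b|_\infty\le1/(4n)$ and $|m|_\infty\le4$.

Shift each $B_j$ so that its largest eigenvalue is zero. Put $P_j(\tau)=e^{\tau(B_j+b_j^TX_j)}$ and $z_j=\operatorname{Tr}P_j(1)$. The Dyson series and Hölder's inequality give, for $0\le\tau\le1$,

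$$
\|P_j(\tau)\|\le e^{1/4},\qquad|z_j|\ge(2-e^{1/4})\operatorname{Tr}e^{B_j}\ge\tfrac12,\qquad|m^0(b)|_\infty<2 .\tag{7}
$$

Divide $[0,1]$ into $L$ slices $q$, where $L$ is a power of two. Let $\varphi_{j,q}^a$ be a formal Gaussian with covariance $\delta_{qq'}J/L$. For a dyadic interval $I$ define the time-ordered product

$$
T_{j,I}(\varphi)=\prod_{q\in I}\big(1+\varphi_{j,q}^T(X_j-m_j)\big)P_j(1/L),
$$

and set

$$
\mathcal F_L(\eta)=E_\varphi\prod_jz_j^{-1}\operatorname{Tr}T_{j,[0,1]}(\varphi+\eta).
$$

Averaging one slice gives the identity plus $1/L$ times the full exponent, up to $O(L^{-2})$. Hence, for sources $\eta_{j,q}=v_j/L$,

$$
\mathcal F_L(\eta)\longrightarrow e^{-v^Tm}\,\frac{\hat Z(b+v,m,J)}{\hat Z(b,m,0)} .\tag{8}
$$

For fixed $N$ and $B$ the convergence is locally uniform in the parameters, and so holds also for all $v$-derivatives.

Drop the site index, and let $Y_I=T_I-P(|I|)$. If $I^\pm$ are the halves of $I$, then

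$$
Y_I=Y_{I^-}P(|I|/2)+P(|I|/2)Y_{I^+}+Y_{I^-}Y_{I^+}.
$$

Iterating the two linear terms gives

$$
Y_I=\sum_{q\in I}P(\cdot)\,\varphi_q^T(X-m)\,P(\cdot)+\sum_{I'\subseteq I,\ |I'|>1/L}P(\cdot)\,Y_{I'^-}Y_{I'^+}\,P(\cdot),\tag{9}
$$

where the propagators fill the remainder of $I$.

Fix a small $\delta\in(0,1)$, and put $w_I=|I|^{1/3}$. For each site, each $I$ with $|I|>1/L$, and each triple of matrix indices $(i,i',i'')$, introduce a cubic node $\alpha$. It has one output leg and two input legs, the latter with values

$$
y_\alpha^-=\frac{(Y_{I^-})_{ii'}}{\delta w_I},\qquad y_\alpha^+=\frac{(Y_{I^+})_{i'i''}}{\delta w_I}.
$$

Each site also has a root node, with interval $[0,1]$ and a single input leg of value $\operatorname{Tr}Y_{[0,1]}/z_j$. Nodes and legs inherit the weight $w$ of their interval.

By (9), the value of every input leg $\ell$ has the form

$$
y_\ell=(\Xi\varphi)_\ell+\sum_\alpha\Theta_{\ell\alpha}\,y^-_\alpha y^+_\alpha ,\tag{10}
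$$

with

$$
|\Xi_{\ell,(j,q,a)}|\le\frac C{\delta w_\ell},\qquad|\Theta_{\ell\alpha}|\le\frac{C\delta w_\alpha^2}{w_\ell}.\tag{11}
$$

Both bounds have an additional factor $\delta$ if $\ell$ is a root leg. Nonzero entries involve only the same site, and only slices or intervals inside the interval of $\ell$. We extend $\Xi$ by zero on output legs.

Let $K^{\rm tree}$ couple input $\ell$ to the output of $\alpha$ with strength $\Theta_{\ell\alpha}$. Set

$$
K=K^{\rm tree}+K^{\rm int},\qquad K^{\rm int}=L^{-1}\,\Xi\,(J\otimes1)\,\Xi^T .
$$

This matrix vanishes within each node, and

$$
\mathcal F_L(\eta)=E_K\prod_\alpha f_\alpha(y+\Xi\eta).\tag{12}
$$

To see (12), write $y=y^{\rm tree}+\Xi\varphi$ and apply Wick's rule to $y^{\rm tree}$. The output of each selected cubic node must pair with an input of a larger node or of the root. Each input either pairs with an output or takes the value $(\Xi(\varphi+\eta))_\ell$. The terms are therefore rooted binary trees, at most one per site. They are exactly the terms obtained by iterating (10). No node can occur twice in that iteration, because the two inputs of a node refer to disjoint halves.

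Geometric sums over the dyadic scales, carried out in Section 4.3, show that for $\|J\|\le\delta^3$

$$
\|\Xi\|\le C\sqrt L/\delta,\qquad\|K\|\le C\delta,\qquad|K_{\ell\,\cdot}|\le C\delta w_\ell .\tag{13}
$$

The last expression is the Euclidean norm of a row. The bounds on $K$ are uniform in $L$, and hold for $K^{\rm tree}$ and $K^{\rm int}$ separately.

### 2.6 Control of the mean fields

**Proposition 2.** There are $\delta>0$ and constants $C'_k$, depending only on $n,D$ and $k$, with the following property. Let $|b|_\infty\le1/(4n)$ and $\|J\|\le\delta^3$. Let $m_t$ be continuous on $[0,t_*]$, with $t_*\le1$. Suppose that at $(b,m_t,tJ)$ we have $|m_t|_\infty\le4$, $\hat Z\ne0$ and $\langle X\rangle=m_t$. Then $|m_t-m^0(b)|_\infty\le1$, and

$$
\Big|\partial_{v_1}\cdots\partial_{v_k}\big[e^{-v^Tm_t}\hat Z(b+v,m_t,tJ)\big]_{v=0}\Big|\le C'_k\,|\hat Z(b,m_t,tJ)|\prod_i|v_i|\tag{14}
$$

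for all directions $v_i$. In particular, $\|\chi\|\le C'_2$.

*Proof.* Consider the path of matrices that first runs linearly from $0$ to $K^{\rm tree}$, and then follows $K(m_t,tJ)$. For small $\delta$, (13) gives $\|K\|<\varepsilon_0$ throughout.

On the first part $\mathcal Z=1$, since the inputs of a smallest selected node cannot be paired. On the second part $\mathcal Z\ne0$ for large $L$, by (8) and (12).

Let $u=\mu(x)$. On the second part, (1) and (12) give $\Xi^Tu=\nabla\ln\mathcal F_L(0)$. By cyclicity of the trace, this vector is independent of the slice; call its value $e$. By (8), $e\to\langle X\rangle-m_t=0$ uniformly along the path. For large $L$ we therefore have

$$
|(K^{\rm int}u)_\ell|\le C\delta^{-1}w_\ell^2\,|Je|_\infty\le\tfrac14\delta w_\ell .\tag{15}
$$

This is the step at which the subtraction of the mean is used.

We claim that along the entire path

$$
K\in\Omega,\qquad|(Ku)_\ell|<\delta w_\ell\quad\text{for all }\ell .\tag{16}
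$$

This holds at $K=0$. By continuity, it suffices to show that (16) implies strictly better bounds.

Evaluating $\mu_0$ at one node $\alpha$ gives, for $\emptyset\ne U\subseteq\alpha$,

$$
\nu_U=\mu\Big(x^\alpha\prod_{\ell\in\alpha\setminus U}(Kx)_\ell\Big),\qquad1=\nu_\alpha+\mu\Big(x^\alpha\prod_{\ell\in\alpha}(Kx)_\ell\Big).
$$

Insert $x^\alpha=\nu_\alpha+\xi_\alpha$ and $Kx=Ku+K(x-u)$. By (2), (13) and (16), such an expression with $k\le3$ factors $(Kx)_\ell$ is at most $C(\delta w_\alpha)^k$. Hence $\nu_\alpha=1+O(\delta)$, all other $\nu_U$ are $O(\delta)$, and

$$
|u_\ell|\le C\delta^2w_\ell^2\ \text{ on cubic nodes},\qquad u_\ell=1+O(\delta)\ \text{ on roots}.\tag{17}
$$

Together with (11), this gives $|(K^{\rm tree}u)_\ell|\le C\delta^2w_\ell$; see Section 4.3. For small $\delta$ we obtain $|\nu_U|\le\frac32$ and, using (15), $|(Ku)_\ell|\le\frac12\delta w_\ell$. This proves (16).

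The root entry of $\Xi$ is $m^0(b)-m_t$. By (11) and (17), the other nodes contribute at most $C\delta\sum_{i\ge0}2^{-i/3}$ to each component of $e=\Xi^Tu$. Thus, componentwise,

$$
e=(m^0(b)-m_t)(1+O(\delta))+O(\delta).
$$

Letting $L\to\infty$ proves the bound on $m_t$.

Finally, a source $\eta_{j,q}=v_j/L$ couples to $p^Tx$ with $p=\Xi\eta$. We have $|p|\le C|v|/\delta$ by (13), and $p^Tu=v^Te\to0$. Applying (2) and then (8) gives (14). ∎

### 2.7 Proof of the theorems

*Theorem 1.* By adding at most $D^2$ uncoupled operators per site, we may assume that the $X_j^a$ and the identity span all local matrices. Choose

$$
c\le\min\big(\delta^3,\ 1/(4n),\ 1/(4C_2')\big).
$$

Fix $(b,J)$ in the stated domain, and continue the solution of $m=\langle X\rangle$ along $tJ$, starting from $m^0(b)$.

The Jacobian of this equation is $1+t\chi J$. Proposition 2 gives $\|\chi J\|\le\frac14$ and $|m_t|_\infty<3$. By the implicit function theorem, the solution continues uniquely as long as $\hat Z$ does not approach zero.

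Suppose that $\hat Z=0$ at a limit point. By (14), all derivatives in $b$ vanish there as well, so $\hat Z$ vanishes for every value of $b$. Let $H$ be the exponent at this point. Let $\psi=\bigotimes_j\psi_j$ be a unit product vector, and put $\Pi=\sum_j(1-|\psi_j\rangle\langle\psi_j|)$. By the spanning property, $\operatorname{Tr}e^{H-\lambda\Pi}=0$ for all $\lambda$. But by the Dyson series this trace tends to $e^{\langle\psi|H|\psi\rangle}\neq0$ as $\lambda\to\infty$. This is a contradiction, so the solution reaches $t=1$.

Covering the path by finitely many neighbourhoods from the implicit function theorem shows that $m(b,J)$ is holomorphic. By uniqueness it is real for real arguments. The domain is convex, so $\Phi=\ln\hat Z(b,m(b,J),J)$ is holomorphic too. Expanding $(X-m)^TJ(X-m)$ gives the stated relation to $Z$.

At $J=0$ the state is a product. The derivative of $\hat Z$ in $J$ is then quadratic in $\langle X\rangle-m$, which gives $m_1=0$ and $\Phi_1=0$. Cauchy's estimate and $|m-m^0(b)|_\infty\le1$ bound the $m_k$.

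Since $\|(X-m)^TJ(X-m)\|\le CN$, the Dyson series and (7) give

$$
\operatorname{Re}\big(\Phi(b,J)-\Phi(b,0)\big)\le CN .
$$

The Borel–Carathéodory inequality bounds the $\Phi_k$. ∎

Differentiating the equation for $m$ also gives

$$
\partial_b\Phi=m,\qquad\partial_bm=(1+\chi J)^{-1}\chi .\tag{18}
$$

*Theorem 2.* On half the domain of Theorem 1,

$$
m(b,J)=m^0+\chi^0b+\mathcal R(b,J),\qquad|\mathcal R|_\infty\le C\big(|b|_\infty^2+\|J\|^2\big).
$$

The matrix $\chi^0$ is block diagonal, so its inverse has norm at most $\sqrt n/\gamma$ on $\ell^\infty$. Also $\gamma\le n$.

Take $\varrho$ to be a small multiple of $\gamma$. For small $c'$ and $(m,J)$ in the stated domain, the map

$$
b\mapsto(\chi^0)^{-1}\big(m-m^0-\mathcal R(b,J)\big)
$$

sends the polydisc of radius $\varrho$ into that of radius $\varrho/3$. By Cauchy's estimate, it has Lipschitz constant at most $2/3$ on the polydisc of radius $\varrho/2$. Its fixed point $b(m,J)$ is holomorphic, and real for real arguments.

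For real arguments $W$ is convex, so the supremum defining $\Gamma$ is attained at $h=b-Jm$. Hence

$$
\Gamma(m;J)+\tfrac12m^TJm=b^Tm-\Phi(b,J).
$$

The right side provides the holomorphic extension. It differs from its value at $J=0$ by at most $CN$. It has no term linear in $J$, by (18) and $\Phi_1=0$. Cauchy's estimate completes the proof. ∎

*Theorem 3.* Apply Theorem 1 with $B$ replaced by $B+b^TX$, for every real $b$. By uniqueness of the continuation, the local solutions join to a smooth function $m(b,J)$ on $\mathbb R^{Nn}$.

By (18), the map $b\mapsto h+Jm(b,J)$ has Euclidean Lipschitz constant at most $1/3$. Every real $h$ is therefore of the form $b-Jm$, and $0\le\chi\le C$ everywhere. It follows that

$$
W(h+v)\le W(h)+v^T\langle X\rangle_\rho+\tfrac12C|v|^2 .
$$

The Gibbs variational principle, optimized over $v$, gives (i). Part (ii) is proved in Section 4.4. ∎

### 2.8 Illustrative example

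Theorem 2 has no analogue for $W$ at fixed $h$, even for commuting spins. Couple a central Ising spin in zero field to $N$ spins in unit field, each with strength $1/\sqrt N$. Then $\|J\|=1$ and

$$
Z(0;tJ)\propto\cosh^N(1+t/\sqrt N)+\cosh^N(1-t/\sqrt N).
$$

For $t=i\tau$ this vanishes when

$$
N\arctan\big(\tanh(1)\tan(\tau/\sqrt N)\big)=\pi/2 .
$$

The radius of convergence of $W$ is thus $O(N^{-1/2})$. The zero is caused by the large mean field on the central spin, which the Legendre transform removes.

Conversely, the Curie–Weiss model has a phase transition at $\|J\|=1$. For fixed $n,D,\gamma$, the condition in Theorem 2 is therefore optimal up to a constant factor.

### 2.9 Application to spin glasses and dipolar magnets

In the quantum Heisenberg spin glass [22],

$$
J_{jk}^{ab}=\beta\,\delta_{ab}\,g_{jk}/\sqrt N,
$$

with standard Gaussian $g_{jk}=g_{kj}$ that are independent for $j<k$. Here $\|J\|\to2\beta$ in probability. For $\beta$ below a constant, Theorems 1 and 3 hold with probability tending to one. They hold simultaneously for all local fields, including fields chosen after the disorder. Theorem 2 holds for spins $\frac12$ whenever $\beta$ is below a constant times $1-\max_j|m_j|^2$. The same statements apply to the Sherrington–Kirkpatrick model in a transverse field.

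The dipolar kernel $(\delta_{ab}-3\hat r_a\hat r_b)/|r|^3$ is a bounded operator on $\ell^2(\mathbb Z^3;\mathbb C^3)$ [23]. Restricting it to a subset of sites does not increase its norm. The theorems thus apply to quantum dipolar magnets above a temperature that is independent of the size, shape and dilution of the sample.

## 3 Discussion

For weak pair interactions between quantum spins, the expansion of the effective action converges under the same kind of condition that bounds its individual irreducible diagrams. The proof never counts diagrams. The exchange recursion gains a fixed factor at each step, and Lemma 2 turns this Euclidean gain into a bound on every component. The dyadic construction extends the argument to non-commuting operators.

The results have limits. The constants are very small, and we have not located the true radius of convergence for any model. The radius in Theorem 2 shrinks with $\gamma$, although that in Theorem 1 does not. The local dimension must be finite and the interaction must be pairwise. Fermionic hopping is not covered, so the expansion of the Hubbard model around its atomic limit, suggested in [1], would need a graded version of Proposition 1.

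## 4 Appendix

### 4.1 Proofs of Lemmas 1 and 2

*Lemma 1.* Carathéodory's coefficient inequality, applied on each complex line, gives

$$
\|A_k\|_R\le2\big(\|A\|_R-|A(0)|\big)\qquad(k\ge1).
$$

Hence $|LA|\le|A(0)|+\sum_{k\ge1}c_k\|A_k\|_R\le\|A\|_R$. ∎

*Lemma 2.* Fix the number of variables. Let $\rho$ be the smallest radius at which all $E_G$ with $\|G\|\le1$ are contractions on multilinear polynomials. It is finite by Lemma 1. We show that $\rho\le24\sqrt\rho$.

First let $G$ be real with $0\le G\le1$. Let $A=\sum_{|S|=k}A_Sy^S$, with $\|A\|_1=1$. The function

$$
H(\kappa)=\sum_SA_S\operatorname{haf}\big(G_S(1+\kappa G_S)^{-1}\big)
$$

is holomorphic for $|\kappa|<1$, and $H(0)=E_GA$. We bound it in two ways on the circle $\kappa=e^{i\vartheta}/4$.

For a diagonal matrix $s$ with $|s_i|\le\frac12$, the symmetric matrix $G^s=G(1+sG)^{-1}$ has norm at most $2$. At $s=\kappa1_S$, its restriction to $S$ is $G_S(1+\kappa G_S)^{-1}$. By Cauchy's formula, the hafnian in $H$ is the average of

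$$
\operatorname{haf}(G^s)_S\prod_{i\in S}\frac{s_i}{s_i-\kappa}
$$

over the torus $|s_i|=\frac12$. Each factor in the product has modulus at most $2$. The definition of $\rho$ gives

$$
|H(\kappa)|\le(2\sqrt2\,\rho)^k .\tag{19}
$$

Now suppose that $\operatorname{Re}\kappa>0$. Let $y,y'$ be independent real Gaussians with covariance $G$. Since $0\le G\le1$, there is a random set $\mathcal X$ with $P(S\subseteq\mathcal X)=\det G_S$ for all $S$ [24]; take it independent of $y,y'$. Then

$$
\operatorname{haf}\big(G_S(1+\kappa G_S)^{-1}\big)=E\prod_{i\in S}y_i\,e^{-\kappa(y_i^2+y_i'^2)/2}\,(1+\kappa1_{i\in\mathcal X}).
$$

Indeed, the Gaussian integrals produce the hafnian times $\det(1+\kappa G_S)^{-1}$, and the average over $\mathcal X$ cancels the determinant. Each factor on the right is bounded by $2/\sqrt{\cos\vartheta}$. Hence

$$
|H(\kappa)|\le\big(2/\sqrt{\cos\vartheta}\big)^k .\tag{20}
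$$

Use (19) on the left half of the circle and (20) on the right half. The mean of $\ln\cos\vartheta$ on the right half is $-\ln2$. Subharmonicity of $\ln|H|$ yields

$$
|H(0)|\le(8\rho)^{k/2}.
$$

By Lemma 1, $E_G$ is a contraction at radius $3\sqrt{8\rho}$.

For complex $G$ with $\|G\|\le1$, the diagonal does not affect multilinear moments. We may therefore replace $G$ by $(\operatorname{Re}G+1)+i(\operatorname{Im}G+1)$. Both brackets lie between $0$ and $2$. Applying the real case twice gives

$$
\rho\le2\sqrt2\cdot3\sqrt{8\rho}=24\sqrt\rho .
$$

Thus $\rho\le576$, and scaling gives the lemma. ∎

### 4.2 Proof of Lemma 3

We write each spin as a mixture of Gaussians, in the spirit of the random walk representation [25] and the loop vertex expansion [26]. Define $\lambda(s^k)=1/(2k-1)!!$, with $\lambda(1)=1$. Then $\lambda(e^{sy^2/2})=\cosh y$.

Apply $\exp(\frac12\partial_y^TQ\,\partial_y)$ to the product of these identities over all sites. With $\mathbb E_\sigma$ the uniform average, and $F(s)=-\frac12\operatorname{Tr}\ln(1-sQ)$, this gives

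$$
\mathbb E_\sigma\,e^{\frac12\sigma^TQ\sigma+y^T\sigma}=\lambda^{\otimes}\Big[e^{F(s)}\,e^{\frac12y^T(s+G(s))y}\Big].
$$

The identity holds as a power series, and hence for $\|Q\|<1/10$. The diagonal term $s$ does not affect multilinear coefficients in $y$. It remains to show that $\lambda^\otimes(e^F)\ne0$, and that

$$
\Lambda_Q(\psi)=\lambda^\otimes(e^F\psi)/\lambda^\otimes(e^F)
$$

is a contraction at radius $10$. On that polydisc, $|\partial F/\partial s_\alpha|\le\|Q\|\le1/20$.

Consider first one variable and a function $f$ with $f(0)=0$ and $|f'|\le1/20$. The $i$-th Taylor coefficient of $e^f$ is at most $2\cdot10^{-i}$ in modulus. Hence

$$
|\lambda(e^f)|\ge7/9,\qquad|\lambda(s^ke^f)|\le11/9 .
$$

By Lemma 1, $\psi\mapsto\lambda(e^f\psi)/\lambda(e^f)$ is a contraction at radius $10$.

Now apply $\lambda$ to the variables in turn. Suppose that the first $k$ applications turn $e^F$ into a nonvanishing function $e^{F_k}$, and that the normalized functional is a contraction for all values of the remaining variables. The derivative $\partial F_k/\partial s_{k+1}$ is this contraction applied to $\partial F/\partial s_{k+1}$. It is again bounded by $1/20$, so the one-variable statement gives the next step. ∎

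### 4.3 Sums over dyadic scales

Let $\tau,\tau'$ denote dyadic lengths. An interval of length $\tau$ contains $\tau/\tau'$ intervals of length $\tau'\le\tau$, and lies in one interval of each larger length. Each site and interval carries a bounded number of legs.

**Operator norms.** A matrix with at most $r_1$ nonzero entries per row and $r_2$ per column has norm at most $\sqrt{r_1r_2}$ times its largest entry. By (11), the rows of $\Xi$ at scale $\tau$ have norm at most $C\delta^{-1}\tau^{1/6}\sqrt L$. The block of $\Theta$ between scales $\tau\ge\tau'$ has norm at most $C\delta(\tau\tau')^{1/6}$. Summing over the scales gives

$$
\|\Xi\|\le C\sqrt L/\delta,\qquad\|\Theta\|\le C\delta,\qquad\|K^{\rm int}\|\le C\|J\|/\delta^2\le C\delta .
$$

**Rows of $K^{\rm tree}$.** The squared norms of a row of $\Theta$ at scale $\tau$ and of a column at scale $\tau'$ are bounded, respectively, by

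$$
C\delta^2\sum_{\tau'\le\tau}\frac\tau{\tau'}\,\frac{\tau'^{4/3}}{\tau^{2/3}}\le C\delta^2\tau^{2/3},\qquad C\delta^2\sum_{\tau\ge\tau'}\frac{\tau'^{4/3}}{\tau^{2/3}}\le C\delta^2\tau'^{2/3}.
$$

**Rows of $K^{\rm int}$.** An entry between legs at $(j,I)$ and $(k,I')$ is at most

$$
C\delta^{-2}\,\|J_{jk}\|\,\frac{|I\cap I'|}{w_Iw_{I'}} .
$$

We have $\sum_k\|J_{jk}\|^2\le n\|J\|^2$ and $\sum_{I'}|I\cap I'|^2w_{I'}^{-2}\le C|I|^{4/3}$. The row norm is therefore at most $C\delta w_I$. This completes (13).

**Means.** Assume (17). For an input leg at scale $\tau$,

$$
|(K^{\rm tree}u)_\ell|\le C\delta^3\sum_{\tau'\le\tau}\frac\tau{\tau'}\,\frac{\tau'^{4/3}}{\tau^{1/3}}\le C\delta^3\tau .
$$

For an output leg at scale $\tau'$, with the root contribution written separately,

$$
|(K^{\rm tree}u)_\ell|\le C\delta^3\tau'^{2/3}\sum_{\tau\ge\tau'}\tau^{1/3}+C\delta^2\tau'^{2/3}.
$$

Both bounds are at most $C\delta^2w_\ell$.

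### 4.4 Evaluation of the series

We prove Theorem 3(ii) by truncating the Taylor series, as in Barvinok's method [27]. Absorb $h$ into $B$.

For every real $b$, truncation at order $k$ approximates $m(b,J)$ to within $2^{-k}$ per component, and $\Phi(b,J)$ to within $CN2^{-k}$. Starting from $b=0$, iterate $b\mapsto Jm(b,J)$ with the truncated $m$. The exact map has Lipschitz constant at most $1/3$. After $k$ steps, the Euclidean distance to its fixed point is at most $C\sqrt N2^{-k}$. By (18), the resulting errors in $m$ and in $W=\Phi-\frac12m^TJm$ are at most $CN2^{-k}$. So $k=O(\log(N/\varepsilon))$ suffices.

To compute the coefficients, expand $\hat Z(b,m,tJ)$ and the numerator of $\langle X_j^a\rangle$ in their Dyson series, and divide by $\prod_jz_j$. Up to order $k$ there are $N^{O(k)}$ terms, each involving at most $2k+1$ sites.

Each term is a monomial in $m$ and $J$ times a time-ordered integral. That integral is the trace of a block of the exponential of a block bidiagonal matrix [28], of dimension at most $(k+1)D^{2k+1}$. The equation $m=\langle X\rangle$ can be solved order by order, since $m$ enters its right side only together with a factor $t$. Substituting this solution and taking the logarithm of the series gives the $\Phi_i$ for $i\le k$. The total number of operations is $N^{O(k)}$. ∎
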